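# Beyond a Fixed Number of Batches: Sharp Error of Higher Order Expansions in Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference after a batched bandit experiment can be refined by replacing the law of each batch with an Edgeworth expansion and integrating backwards through the policy. The existing guarantee for this scheme fixes the number of batches, excludes lattice rewards, and contains an unspecified exponent. We determine the exact worst-case order of its error. Suppose there are $S\le\exp(n^{1/5})$ batches, each arm is pulled at least $n$ times per batch, the expansion uses $p$ moments, and the noise has $m\ge p+1$ moments. For bounded functionals the order is $\min(1,\delta_S)$, where

$$\delta_S=\sqrt S\,n^{-(p-1)/2}+S(\log eS)^{-m/2}\,n^{-(m-2)/2}.$$

For the distribution function of the batched OLS statistic with known variance, it is

$$S^{-1/2}n^{-(p-1)/2}+\min(1,\delta_S)\,(nS)^{-1/2}\log(eS).$$

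If the noise is lattice or has a density component, both upper bounds hold for every measurable policy. The matching lower bounds apply to every approximation that uses only $p$ moments of the noise.

## 1 Introduction

Bandit algorithms are a common way to run experiments, and they are usually deployed in batches. Each allocation depends on earlier outcomes, so the distribution of a test statistic depends on the policy. We ask how accurately this distribution can be computed from a few moments of the noise when there are many batches.

Two families of methods are used for such data. Martingale concentration gives time-uniform guarantees [11]. Asymptotic methods approximate the law of a statistic, mostly to first order [9, 10, 16, 18]. Closest to our work is the higher-order scheme of [1], treated at greater length by Park and Yoshida [2]. For batches of size of order $n$, the main theorem of [1] bounds its error by

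$$M^*\,n^{-(p-2+\delta')/2}\sum_{s=1}^S\prod_{i=2}^sU_i^n.\tag{1}$$

Here $\delta'>0$ is unspecified, and the $U_i^n$ are weighted total variations of the expansions. This leaves two issues open.

1. **The number of batches.** Both [1] and [2] keep $S$ fixed and accumulate one error per batch. Summing over batches also produces a central limit effect, which [1, Appendix D] notes is outside its theory.
2. **Regularity.** The bound requires Cramér's condition and a modulus of continuity for functions defined recursively through the policy. Lattice rewards, including binary ones, are left as future work in [1].

**Example 1.** *Take the skewness correction ($p=3$), noise with six moments, and $S=n$ batches. One batch contributes an error of order $n^{-1}$, so adding the errors gives no information. We show that the worst-case error is of order $n^{-1/2}$ over all events, and of order $n^{-3/2}\log n$ for batched OLS. The normal approximation to batched OLS has worst-case error of order $n^{-1}\log n$.*

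Why do the errors not add up? In the central region they are martingale differences in a likelihood ratio, so their squares add. Only batches whose statistic exceeds about $\sqrt{\log S}$ contribute linearly. For batched OLS, later batches also smooth out earlier errors. A policy can partly undo this smoothing by detecting the early errors and steering the skewness of later batches accordingly. We show that this has exactly the size of the second term in the batched OLS bound.

Several ingredients have precedents. The one-batch expansion is a version of classical local limit theorems [4, 17], and the tensorization of $\chi^2$ divergence is standard. Konakov, Mammen and Woerner [13] used Edgeworth expansions to compare the path law of a sparsely observed Markov chain with its diffusion limit. The threshold $\sqrt{\log S}$ is familiar from sparse mixture detection [7]. Our small-ball lemma is a one-dimensional variant, for unbounded increments, of estimates in [3, 15]. The logarithm in the martingale Berry–Esseen bound, and the idea of attaining it by steering skewness, go back to Bolthausen [6]; see also [8]. Our contribution is the pair of higher-order rates and their optimality.

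Section 2 describes the model and the scheme, Section 3 states the results, and Section 4 discusses them. The proofs are in Appendices A–D.

Two caveats apply. (i) The noise is independent within a batch, as in the main theorem of [1], and the weights obey the uniform bound (3) below. We do not treat the mixing noise and unbounded weights allowed in the appendix of [1]. (ii) As in (1), the expansion uses the true cumulants.

## 2 Setup

### 2.1 Batched Bandit Framework

Fix integers $p\ge3$, $m\ge p+1$ and $d,r\ge1$, and a constant $B$. The history after batch $s$ is $H_s=(L_1,Z_1,\dots,L_s,Z_s)$. At batch $s$ the policy draws a design $L_s$ from a Markov kernel $\nu_s(H_{s-1},dl)$. The design determines a finite family $\mathbf w=(w_j)$ of $d\times r$ matrices, and the batch statistic is

$$Z_s=\sum_jw_j\epsilon_j.\tag{2}$$

The $\epsilon_j$ are fresh i.i.d. vectors, independent of $(H_{s-1},L_s)$. Their law $\mu$ has mean zero, identity covariance and $E|\epsilon_j|^m\le B$. With $\star$ for transpose and $|\cdot|$ for operator norm, we assume

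$$\sum_jw_jw_j^\star=I_d,\qquad\max_j|w_j|\le n^{-1/2}.\tag{3}$$

The first condition is a standardization. The second makes $n$ the effective batch size.

The statistic is called *arm-wise* if its $k$-th block is $N_{s,k}^{-1/2}$ times the sum of the noise over the $N_{s,k}$ pulls of arm $k$. Then (3) says only that $N_{s,k}\ge n$. Allocations may be arbitrarily unbalanced, and batch sizes may be adaptive.

A design violating (3) can be replaced by a fixed admissible one, with the replacement recorded in $L_s$. Setting the target function to zero after a replacement recovers the truncation used in [1]. Under clipped random assignment, with $n$ a small multiple of the batch size, replacements have exponentially small probability.

**Example 2 (batched OLS).** *Let $\ell_s$ be a unit vector determined by $L_s$, and put*

$$T=S^{-1/2}\sum_{s=1}^S\xi_s,\qquad\xi_s=\ell_s\cdot Z_s.\tag{4}$$

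*For arm-wise statistics with $r=1$, take $\ell_s=(N_{s,1}+N_{s,2})^{-1/2}(N_{s,2}^{1/2},-N_{s,1}^{1/2},0,\dots,0)$. Under the null hypothesis, $T$ is then the known-variance batched OLS statistic of [18] for the margin between arms 1 and 2.*

### 2.2 Evaluation with Backwards Induction

Let $P_{\mathbf w}$ be the law of (2), and let $\phi$ be the standard normal density. Put $\chi_i(\zeta)=\sum_j\kappa_i(\zeta\cdot w_j\epsilon_j)$, where $\kappa_i$ is the $i$-th cumulant. Define polynomials $\Pi_i$ and the Edgeworth density $\psi_p$ by

$$\exp\Big(\sum_{i\ge3}t^{i-2}\frac{\chi_i(\zeta)}{i!}\Big)=\sum_{i\ge0}t^i\Pi_i(\zeta),\qquad\psi_p=\sum_{i=0}^{p-2}\Pi_i(-\partial)\phi.\tag{5}$$

The first identity is formal, and $\psi_p$ involves only moments up to order $p$.

Set $\Psi_{\mathbf w}=\psi_p\lambda_{\mathbf w}$, where $\lambda_{\mathbf w}$ is Lebesgue measure except in the lattice case [L] below. In that case $\lambda_{\mathbf w}$ is counting measure on the lattice carrying $Z_s$, multiplied by the volume of a cell.

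Given a measurable function $f$ of $H_S$, put $f_S=\widehat f_S=f$ and

$$\begin{aligned}f_{s-1}(H)&=\iint f_s(H,l,z)\,P_{\mathbf w}(dz)\,\nu_s(H,dl),\\ \widehat f_{s-1}(H)&=\iint\widehat f_s(H,l,z)\,\Psi_{\mathbf w}(dz)\,\nu_s(H,dl).\end{aligned}\tag{6}$$

Then $f_0=Ef(H_S)$. Outside the lattice case, $\widehat f_0$ is the approximation of [1].

## 3 Main Result: Sharp Error of the Asymptotic Expansion

Suppose $|f|\le\prod_s(1+|z_s|)^\gamma$ with $0\le\gamma\le p$. We assume any one of the following conditions, in which $\widehat\mu$ is the characteristic function of $\mu$.

**[C] Cramér noise.** We have

$$1-|\widehat\mu(t)|^2\ge B^{-1}\min(1,|t|^2)\qquad(t\in\mathbb R^r).\tag{7}$$

Moreover, with $\tau=\exp(-n^{3/4})$, for all $s,H,l$,

$$\int\sup_{|y|\le\tau}|f_s(H,l,z+y)-f_s(H,l,z)|\,\phi(z)\,dz\le e^{-n^{2/3}}\prod_{t<s}(1+|z_t|)^\gamma.\tag{8}$$

**[A] A density component.** The statistic is arm-wise. For some $k_0\le B$, the convolution $\mu^{*k_0}$ dominates $B^{-1}$ times Lebesgue measure on a cube of side $B^{-1}$.

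**[L] Lattice noise.** The statistic is arm-wise, $r=1$, and $\mu$ is lattice with maximal span $h\le B$. Also $1-|\widehat\mu(t)|^2\ge B^{-1}t^2$ for $|t|\le\pi/h$.

Inequality (7) is a quantitative form of Cramér's condition. For large $n$, inequality (8) follows from the Hölder bound on the same modulus assumed in [1, (71)]. Conditions [A] and [L] ask nothing of the policy or of $f$ beyond measurability. For a suitable $B$, [A] covers every law with an absolutely continuous component, and [L] covers every scalar lattice law.

Positive constants $c,C,n_0$ depend only on $p,m,d,r,B$. Throughout, $n\ge n_0$ and $S\le\exp(n^{1/5})$. For $j\ge1$ write

$$\delta_j=\sqrt j\,n^{-(p-1)/2}+\frac{j}{(\log ej)^{m/2}}\,n^{-(m-2)/2}.\tag{9}$$

**Theorem 1.** *Assume [C], [A] or [L].*

*(a) If $\gamma=0$, then $|f_0-\widehat f_0|\le C\min(1,\delta_S)$.*

*(b) For $0\le\gamma\le p$, we have $|f_0-\widehat f_0|\le C^Sn^{-(p-1)/2}$.*

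**Remark 1.** For fixed $S$ and the $p+1$ moments assumed in [1], Theorem 1 gives $\delta'=1$ in (1). For $m\ge2p$ and $|f|\le1$, the error is $O(\sqrt S\,n^{-(p-1)/2})$. The scheme is then consistent whenever $S=o(n^{p-1})$. Adding optimal one-batch errors would reach only $S=o(n^{(p-1)/2})$.

**Remark 2.** Theorem 1 covers studentized statistics. Let the scalar noise $\dot\epsilon$ have $2m$ moments and an absolutely continuous component, and let $\epsilon$ be the standardization of $(\dot\epsilon,\dot\epsilon^2)$. Then $\mu^{*2}$ has an absolutely continuous component, so [A] holds. Every function of the arm-wise means and sample variances is a measurable function of $H_S$.

The next theorem captures the central limit effect across batches.

**Theorem 2.** *Let $f=1\{T\le x\}$, with $T$ as in (4). Assume [C] with $\gamma=0$, or [A], or [L]. Then $|f_0-\widehat f_0|\le C\delta_S^*$, where*

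$$\delta^*_S=\frac{n^{-(p-1)/2}}{\sqrt S}+\min(1,\delta_S)\,\frac{\log(eS)}{\sqrt{nS}}.\tag{10}$$

*In particular, if $m\ge2p$, the error is at most $C\big(S^{-1/2}n^{-(p-1)/2}+n^{-p/2}\log n\big)$.*

Thus, with $2p$ moments, a long experiment is approximated at least as accurately in order as a single batch. Neither Theorem 1(a) nor Theorem 2 can be improved.

**Theorem 3.** *Let $B$ be large enough in terms of $p,m$, and let $S\ge2$. Consider scalar noise laws satisfying [A], and three-armed policies with batch size $7n$ and at least $n$ pulls per arm.*

*(a) There are a policy, an event, and two such laws with the same first $p$ moments, under which the probabilities of the event differ by at least $c\min(1,\delta_S)$.*

*(b) There are a policy and two such laws with the same first $p$ moments, under which the probabilities of $\{T\le0\}$ differ by at least $c\delta_S^*$. Here $T$ is the batched OLS statistic for arms 1 and 2.*

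The laws may depend on $(n,S)$. An approximation that uses only $p$ moments returns the same value for both laws, so it errs by at least half the difference for one of them. Hence the scheme (6) is minimax rate optimal among all such approximations.

## 4 Discussions

We have found the exact order of the worst-case error of the backward expansion, jointly in the batch size and the number of batches. The results also limit what higher-order inference can achieve. Once $S\ge n^{p-1}$, no approximation based on $p$ moments improves in order on the normal approximation to batched OLS, uniformly over policies. This follows from Theorem 3(b) and (16) below. Better rates in that range require restrictions on the policy or more information about the noise. The effect of estimating the cumulants, and the analogue of Theorem 2 with batchwise studentization, are not addressed here.

## A Asymptotic expansion for one batch

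Put $\alpha=n^{-(p-1)/2}$ and $\beta=n^{-(m-2)/2}\le\alpha$. We write $o_*$ for any quantity bounded in absolute value by $C\exp(-cn^{1/4})$. It keeps this form after multiplication by a fixed power of $nS$, so it is absorbed by every bound in Section 3. The letter $G$ denotes an independent standard normal variable, with distribution function $\Phi$.

All estimates are uniform over $\mathbf w$ satisfying (3), and we drop this subscript. With $a_j=|w_j|$, we have $\sum_ja_j^i\le dn^{1-i/2}$ for $i\ge2$. Hence $\Pi_i$ has degree at most $3i$ and coefficients $O(n^{-i/2})$.

Under [C] or [A], let $U$ be independent of the noise, with a fixed smooth density supported in the unit ball. Under [L], let $U=0$. Let $\widetilde P$ be the law of $\widetilde Z=Z+\tau U$, and let $g$ be its density with respect to $\lambda$. Suprema of densities are taken over the support of $\lambda$.

Condition [A] implies (7) with a larger constant. Indeed,

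$$k_0(1-|\widehat\mu(t)|^2)\ge1-|\widehat\mu(t)|^{2k_0}=\iint\big(1-\cos t\cdot(x-x')\big)\,\mu^{*k_0}(dx)\,\mu^{*k_0}(dx'),$$

and the cube contributes at least $c\min(1,|t|^2)$.

### A.1 A local expansion

**Lemma 1.** $\ \sup|g-\psi_{m-1}|+\int(1+|z|)^m|g-\psi_{m-1}|\,d\lambda\le C\beta$.

*Proof.* Let $\zeta=\theta+\mathrm iu$ with $|\theta|\le1$, and write $\langle u\rangle=1+|u|$. Define

$$M_j(\zeta)=E\big[e^{\zeta\cdot w_j\epsilon_j};\ a_j|\epsilon_j|\le1\big].$$

*Low frequencies.* On the truncation event the exponent has real part at most 1. Also $E[(a_j|\epsilon_j|)^i;a_j|\epsilon_j|>1]\le Ba_j^m$ for $0\le i\le m$. Taylor's formula therefore gives

$$M_j(\zeta)=1+\sum_{i=2}^{m-1}\frac{E(\zeta\cdot w_j\epsilon_j)^i}{i!}+O\big((a_j\langle u\rangle)^m\big).$$

Suppose $y=\langle u\rangle/\sqrt n\le b$, where $b$ is a small constant. Taking logarithms and summing,

$$\prod_jM_j(\zeta)=e^{\zeta\cdot\zeta/2}F(1)\,e^{O(\langle u\rangle^2y^{m-2})},\qquad F(t)=\exp\sum_{i=3}^{m-1}t^{i-2}\frac{\chi_i(\zeta)}{i!}.$$

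Since $|\chi_i(\zeta)|\le C\langle u\rangle^2y^{i-2}$, we have $|F(t)|\le e^{Cb\langle u\rangle^2}$ on the complex disc $|t|\le2b/y$. Cauchy's estimates give

$$\Big|F(1)-\sum_{i\le m-3}\Pi_i(\zeta)\Big|\le2\,(y/2b)^{m-2}e^{Cb\langle u\rangle^2}.$$

Now $y^{m-2}=\beta\langle u\rangle^{m-2}$ and $|e^{\zeta\cdot\zeta/2}|\le Ce^{-|u|^2/2}$. For $b$ small enough we conclude that

$$\Big|\prod_jM_j(\zeta)-\int e^{\zeta\cdot z}\psi_{m-1}(z)\,dz\Big|\le C\beta e^{-|u|^2/4}\qquad(\langle u\rangle\le b\sqrt n).\tag{11}$$

*High frequencies.* Put $t=w_j^\star u$. The truncation keeps all $|x|\le\sqrt n$, so

$$\begin{aligned}M_j(\theta)^2-|M_j(\zeta)|^2&\ge e^{-2}\iint_{|x|,|x'|\le\sqrt n}\big(1-\cos t\cdot(x-x')\big)\,\mu(dx)\,\mu(dx')\\&\ge e^{-2}\big(1-|\widehat\mu(t)|^2-Cn^{-1}\min(1,|t|^2)\big).\end{aligned}$$

The last step uses the fourth moment. We also have $M_j(\theta)\le1+Ca_j^2$. By (3), $\sum_j\min(1,|w_j^\star u|^2)\ge\min(|u|^2,n)$. Under [C] or [A] it follows that

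$$\Big|\prod_jM_j(\zeta)\Big|\le Ce^{-c\min(|u|^2,n)}.\tag{12}$$

Under [L], the same argument gives the bound $Ce^{-c|u|^2}$ on the box $\{|u_k|\le\pi N_k^{1/2}/h\text{ for all }k\}$.

*Inversion.* Let $g^\circ\le g$ be the density of $\widetilde Z$ restricted to the event that $a_j|\epsilon_j|\le1$ for all $j$. Apply Fourier inversion to $e^{\theta\cdot z}g^\circ(z)$, over the box under [L] and over $\mathbb R^d$ otherwise. In the latter case, $Ee^{\tau\zeta\cdot U}$ equals $1+O(\tau\langle u\rangle)$ and is bounded by $C(1+\tau|u|)^{-d-1}$. Since $\tau+e^{-cn}\tau^{-d}\le C\beta$, (11) and (12) give $e^{\theta\cdot z}|g^\circ(z)-\psi_{m-1}(z)|\le C\beta$. Optimizing over $\theta$,

$$|g^\circ(z)-\psi_{m-1}(z)|\le C\beta e^{-|z|}.$$

It remains to bound $g-g^\circ$. The variable $\widetilde Z-w_j\epsilon_j$ is independent of $\epsilon_j$. Its $m$-th moment is at most $C$ by Rosenthal's inequality [14]. Its density is at most $C$ by inversion, because the high-frequency bounds also hold for $\prod_{i\ne j}\widehat\mu(w_i^\star u)$. A union bound now gives

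$$\sup(g-g^\circ)+\int(1+|z|)^m(g-g^\circ)\,d\lambda\le C\sum_jE\big[1+(a_j|\epsilon_j|)^m;\ a_j|\epsilon_j|>1\big]\le C\beta.\qquad\square$$

### A.2 A positive version of the expansion

On the ball $|z|\le n^{1/8}$, both $\psi_p/\phi$ and $\psi_{m-1}/\phi$ equal $1+O(n^{-1/8})$. Restrict $\psi_p$ and $\psi_{m-1}$ to this ball and normalize them to probability densities $q$ and $q'$ with respect to $\lambda$. Put $Q=q\lambda$ and $\rho=g-q'$.

**Lemma 2.**

*(i) We have $q\ge\phi/2$ on the ball, $\int(1+|z|)^m|q-\psi_p|\,d\lambda=o_*$, and $\int(q'-q)^2/q\,d\lambda\le C\alpha^2$.*

*(ii) We have*

$$\sup|\rho|+\int(1+|z|)^m|\rho|\,d\lambda\le C\beta,\qquad\int(1+|z|)^m|g-q|\,d\lambda\le C\alpha.\tag{13}$$

*(iii) The moments of order at most $p$ of $P$, $\widetilde P$ and $Q$ agree up to $o_*$.*

*(iv) Under [A], $\int(1+|z|)^p\,d|P-\widetilde P|=o_*$.*

*Proof.* For $i\ge1$, $\Pi_i$ has no monomial of degree below $i+2$. Hence $\psi_p(z)dz$ has mass one and the same moments as $P$ up to order $p$. The same holds for $\psi_{m-1}$.

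Under [L], Poisson summation shows that replacing $dz$ by $\lambda$ changes these moments by $O(e^{-cn})$. This is because the integrands are polynomials times $\phi$, and nonzero points of the dual lattice have norm at least $c\sqrt n$.

Outside the ball, the two Edgeworth densities and their weighted integrals are $o_*$. So both normalizing constants are $1+o_*$. Parts (i)–(iii) now follow from Lemma 1 and $|\psi_{m-1}-\psi_p|\le C\alpha(1+|z|)^{3m}\phi$.

For (iv), split the $N\ge n$ pulls of an arm into groups of size $k_0$. The law of each group sum is a mixture in which the uniform law on the cube has weight at least $c$. Except with probability $Ce^{-cn}$, at least $cN$ groups use this component. Their sum has independent coordinates with unimodal densities bounded by $CN^{-1/2}$. A shift of length at most $\tau\sqrt N$ therefore changes its law by at most $C\tau$ in total variation. Thus $|P-\widetilde P|$ has mass at most $C\tau+Ce^{-cn}$. Hölder's inequality and $p<m$ give (iv). $\square$

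## B Propagation of errors through the backward scheme

For a probability kernel $M=(M_{\mathbf w})$, let $E_M$ denote expectation in the experiment with the same policy and with $Z_s$ drawn from $M_{\mathbf w}$. Conditional expectations are defined by these kernels for every history.

**Lemma 3.** *If $\gamma=0$, then $|f_0-E_{\widetilde P}f|\le CS\beta n^{-m/3}$ and $\widehat f_0-E_Qf=o_*$.*

*Proof.* By Lemma 2(i), $|\widehat f_0-E_Qf|\le(1+o_*)^S-1=o_*$. Telescoping gives

$$f_0-E_{\widetilde P}f=\sum_sE_{\widetilde P}\int f_s(H_{s-1},L_s,z)\,(P-\widetilde P)(dz).$$

The inner integral is zero under [L] and $o_*$ under [A].

Under [C] it is at most $\int\omega g\,dz$ in absolute value, where $\omega(z)\le2$ is the supremum in (8). On $|z|\le n^{1/3}$ we have $g\le C\le C'e^{n^{2/3}/2}\phi$, so this region contributes $o_*$. Elsewhere $g=\rho$, and (13) bounds the contribution by $C\beta n^{-m/3}$. $\square$

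The next estimate is used in both upper bounds.

**Proposition 1.** *Let $0\le t<t+j\le S$ and $\Delta=\sum_{s=t+1}^{t+j}\xi_s$. If $F$ is a function of $H_{t+j}$ with $|F|\le1+\Delta^2/j$, then*

$$\big|E_{\widetilde P}[F\mid H_t]-E_Q[F\mid H_t]\big|\le C\delta_j.$$

*Proof.* Under $\widetilde P$ and $Q$, the $\xi_s$ have conditional mean $o_*$ and bounded conditional fourth moment. Burkholder's inequality [14] gives $E[\Delta^4\mid H_t]\le Cj^2$ under both. We may therefore assume $\delta_j\le1$.

Put $R=(\log ej)^{1/2}$ and $\eta=\beta R^{-m}$. Then $1\le R\le\min(n^{1/8},\sqrt j)$ and $j\eta\le\delta_j\le1$. Define an intermediate probability kernel $Q''=q''\lambda$ by

$$c''q''=g\,1_{\{|z|\le R\}}+q'\,1_{\{|z|>R\}}.$$

By (13), $c''=1-\int_{|z|>R}\rho\,d\lambda=1+O(\eta)$.

*From $Q$ to $Q''$.* The density $q''$ vanishes outside the support of $q$, and

$$c''(q''-q)=(q'-q)+\rho1_{\{|z|\le R\}}+(1-c'')q.$$

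By (13), $\int_{|z|\le R}\rho^2/q\,d\lambda\le Ce^{R^2/2}\beta^2\le C\sqrt j\,\beta^2$. Hence

$$\int\frac{(q''-q)^2}{q}\,d\lambda\le C(\alpha^2+\sqrt j\,\beta^2)\le C\delta_j^2/j.$$

The policy cancels in the likelihood ratio of the two experiments over the block, which is $\Lambda=\prod_{s=t+1}^{t+j}(q''/q)(Z_s)$. Successive conditioning gives

$$E_Q[(\Lambda-1)^2\mid H_t]\le(1+C\delta_j^2/j)^j-1\le C\delta_j^2.$$

By Cauchy–Schwarz, the conditional expectations of $F$ under $Q''$ and $Q$ differ by at most $C\delta_j$.

*From $Q''$ to $\widetilde P$.* We have $g-q''=\rho1_{\{|z|>R\}}+(c''-1)q''$. Thus

$$\int(1+|z|^2/R^2)\,|g-q''|\,d\lambda\le C\eta.$$

In particular, $Q''$ has mean $O(\eta R)+o_*=O(j^{-1/2})$. Its second moment is bounded. So, under either kernel, a sum of at most $j$ consecutive $\xi_s$ has conditional second moment at most $Cj$.

Replace the kernels one batch at a time. At batch $s$, use $\Delta^2\le3(\Delta_{<s}^2+|Z_s|^2+\Delta_{>s}^2)$, where $\Delta_{<s}$ and $\Delta_{>s}$ are the parts of $\Delta$ before and after $s$. Integrate first over the later batches, then against $|g-q''|$, then over the earlier batches. Since $R^2\le j$, each replacement costs at most $C\eta$. The total is at most $Cj\eta\le C\delta_j$. $\square$

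*Proof of Theorem 1.* For (a), combine Lemma 3 with Proposition 1 for $t=0$, $j=S$ and any choice of $\ell_s$. Note that $n^{-m/3}\le(\log eS)^{-m/2}$. The error is also at most $2+o_*$.

For (b), backward induction gives $|f_s|\le C^{S-s}\prod_{t\le s}(1+|z_t|)^\gamma$. Write $P-\Psi=(P-\widetilde P)+(\widetilde P-\Psi)$. Lemma 2 handles the second part, and also the first part under [A]. Under [C], argue as in Lemma 3, using $\int_{|z|>n^{1/3}}(1+|z|)^\gamma g\,dz\le C\beta$. In all cases,

$$\Big|\int f_s\,d(P-\Psi)\Big|\le C^{S-s+1}\alpha\prod_{t<s}(1+|z_t|)^\gamma.$$

The difference $f_0-\widehat f_0$ is the sum over $s$ of these integrals, integrated against the policy and the first $s-1$ signed kernels $\Psi$. Since $\int(1+|z|)^\gamma\,d|\Psi|\le C$, part (b) follows after enlarging $C$. $\square$

## C Asymptotic expansion for the batched OLS statistic

Put $X_s=\sum_{t\le s}\xi_t-x\sqrt S$, so that $f=1\{X_S\le0\}$.

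### C.1 A small-ball estimate

For $k\ge1$ let $V_k(y)=k^{1/4}(k+y^2)^{-3/4}$. Then $V_k\le k^{-1/2}$, $\int V_k\le C$, and

$$V_k(y+z)\le2(1+z^2/k)^{3/4}\,V_k(y).\tag{14}$$

**Lemma 4.** *For $M\in\{P,\widetilde P,Q\}$ and $0\le t\le t+j\le S$,*

$$E_M[V_k(X_{t+j})\mid H_t]\le CV_{k+j}(X_t).$$

*In particular, $E_MV_k(X_t)\le C(k+t)^{-1/2}$.*

*Proof.* Let $u_j(y)=EV_k(y+\sqrt jG)$ and $b_j=(1+j)^{5/12}$. The function $u_j$ inherits (14). Applying (14) in reverse and using Jensen's inequality gives $u_j\le4u_{j+1}$ and $V_k\le2(1+j)u_j$.

We claim that $|u_j^{(i)}|\le Cb_j^{-i}u_j$ for $i=1,2,3$. For $j=0$ this follows by differentiation. For $j\ge1$,

$$u_j^{(i)}(y)=j^{-i/2}E\big[\mathrm{He}_i(G)\,V_k(y+\sqrt jG)\big],$$

where $\mathrm{He}_i$ is the Hermite polynomial. The event $|G|\le j^{1/12}$ contributes at most $Cj^{-5i/12}u_j(y)$. On its complement, use $V_k(y+\sqrt jG)\le4(1+jG^2)(1+j)u_j(y)$. The Gaussian tail bounds that contribution by $Cj^{-2}u_j(y)$, which proves the claim.

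Consider the remainder of the second-order Taylor expansion of $u_j(y+z)$ at $y$.

- If $|z|\le b_j$, the claim with $i=1$ shows that $u_j\le Cu_j(y)$ between $y$ and $y+z$. The remainder is then at most $C|z|^3b_j^{-3}u_j(y)$.
- If $|z|>b_j$, bounding the terms separately gives $C(|z|^{3/2}+z^2b_j^{-2})u_j(y)$.

In both cases the remainder is at most $C(1+z^4)b_j^{-5/2}u_j(y)$.

Given the past and the design, $\xi_s$ has mean $o_*$, second moment $1+o_*$ and bounded fourth moment. Comparing its Taylor expansion with that of $G$,

$$E_M[u_j(X_s)\mid H_{s-1}]\le\big(1+C(1+j)^{-25/24}+o_*\big)\,u_{j+1}(X_{s-1}).$$

The product of these factors over $j\le S$ is bounded. Iteration gives $E_M[V_k(X_{t+j})\mid H_t]\le Cu_j(X_t)$.

Finally, for $j\ge1$ we have $u_j\le\min(k^{-1/2},Cj^{-1/2})$. Splitting the convolution at distance $|y|/2$ gives

$$u_j(y)\le V_k(y/2)+Cj^{-1/2}\phi\big(y/(2\sqrt j)\big)\le C(k+j)^{1/4}|y|^{-3/2}.$$

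Together these imply $u_j\le CV_{k+j}$. $\square$

### C.2 A Lindeberg decomposition

Let $v_k(y)=\Phi(-y/\sqrt k)$ for $k\ge1$, and $v_0(y)=1\{y\le0\}$. With $k=S-s+1$, define

$$D_s^M=\int v_{k-1}(X_{s-1}+\ell_s\cdot z)\,M(dz)-v_k(X_{s-1}).$$

This is a function of $(H_{s-1},L_s)$. Telescoping gives

$$E_Mf-\Phi(x)=\sum_{s=1}^SE_MD_s^M.\tag{15}$$

**Lemma 5.** *With $k=S-s+1$,*

$$\begin{aligned}|D_s^P|+|D_s^{\widetilde P}|&\le Cn^{-1/2}k^{-1}V_k(X_{s-1})+o_*,\\ |D_s^{\widetilde P}-D_s^Q|&\le C\alpha k^{-p/2}V_k(X_{s-1})+o_*.\end{aligned}$$

*Proof.* Put $y=X_{s-1}$ and $\sigma=\sqrt k+|y|$. Then $\sigma^{-i-1}\le k^{-i/2}V_k(y)$ for $i\ge1$.

Bikelis' inequality [5] states that independent centered variables $Y_j$ with total variance $k$ satisfy

$$\Big|\Pr\Big(\sum_jY_j\le y\Big)-\Phi(y/\sqrt k)\Big|\le C(\sqrt k+|y|)^{-3}\sum_jE|Y_j|^3.$$

Apply it at $-y$ to $\xi_s+\sqrt{k-1}\,G$, splitting the Gaussian term into arbitrarily small independent pieces. This gives $|D_s^P|\le Cn^{-1/2}\sigma^{-3}$. Averaging over the shift $\tau\ell_s\cdot U$, and using (14) and $|v_k'|\le1$, gives the bound for $D_s^{\widetilde P}$.

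For the second bound, let $k\ge2$. Then $|v_{k-1}^{(i)}(y)|\le C\sigma^{-i}$ for $0\le i\le p+1$. The remainder of the order-$p$ Taylor expansion of $v_{k-1}(y+z)$ is at most $C(|z|/\sigma)^{p+1}$. For $|z|\le\sigma/2$ this is Taylor's formula. For $|z|>\sigma/2$ each term obeys the bound separately.

If $k=1$, we use instead

$$|v_0(y+z)-v_0(y)|\le1\{|z|\ge|y|\}\le\big((1+|z|)/\sigma\big)^{p+1}.$$

Integrate against $\widetilde P-Q$. The polynomial terms give $o_*$ by Lemma 2(iii). The remainder gives at most $C\alpha\sigma^{-p-1}$ by (13). $\square$

Lemmas 4 and 5 with (15) give a Berry–Esseen bound of the type in [6, 8]:

$$|E_Mf-\Phi(x)|\le C\,\frac{\log(eS)}{\sqrt{nS}}\qquad(M=P,\widetilde P,Q).\tag{16}$$

### C.3 Proof of Theorem 2

If $\delta_S>1$, the result follows from (16) and $\widehat f_0=E_Qf+o_*$.

Assume $\delta_S\le1$. Then $S\le n^{p-1}$ and $\sqrt{nS}\le n^{m/4}(\log eS)^{m/4}$. Therefore

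$$S\beta n^{-m/3}\le\delta_S(\log eS)^{m/2}n^{-m/3}\le C\delta_S(nS)^{-1/2}.$$

By Lemma 3 and (15), it suffices to bound

$$E_{\widetilde P}f-E_Qf=\sum_sE_Q\big[D_s^{\widetilde P}-D_s^Q\big]+\sum_s(E_{\widetilde P}-E_Q)D_s^{\widetilde P}.\tag{17}$$

By Lemmas 4 and 5, the first sum is at most $C\alpha S^{-1/2}\sum_kk^{-p/2}+o_*$ in absolute value. This is $O(\alpha S^{-1/2})$ because $p\ge3$.

For the second sum, we show that every function $F$ of $(H_{S-k},L_{S-k+1})$ with $|F|\le V_k(X_{S-k})$ satisfies

$$|(E_{\widetilde P}-E_Q)F|\le C\delta_SS^{-1/2}.\tag{18}$$

Put $k_i=\min(2^ik,S)$ and $t_i=S-k_i$, and let $I$ be the first index with $t_I=0$. Put $j_i=t_i-t_{i+1}\le k_i$ and $F_i=E_Q[F\mid H_{t_i}]$. The policy is common to both experiments, so $E_{\widetilde P}F=E_{\widetilde P}F_0$. Hence

$$(E_{\widetilde P}-E_Q)F=\sum_{i<I}E_{\widetilde P}\Big[E_{\widetilde P}[F_i\mid H_{t_{i+1}}]-E_Q[F_i\mid H_{t_{i+1}}]\Big].$$

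By Lemma 4 and (14),

$$|F_i|\le CV_{k_i}(X_{t_i})\le CV_{k_i}(X_{t_{i+1}})\Big(1+\frac{(X_{t_i}-X_{t_{i+1}})^2}{j_i}\Big).$$

Proposition 1 bounds the $i$-th summand by $C\delta_{j_i}E_{\widetilde P}V_{k_i}(X_{t_{i+1}})$. Since $k_i+t_{i+1}\ge S/2$, Lemma 4 bounds this by $C\delta_{j_i}S^{-1/2}$.

The function $\sqrt j\,(\log ej)^{-m/2}$ is eventually increasing. So $\delta_j\le C\sqrt{j/S}\,\delta_S$ for $j\le S$. Summing the resulting geometric series proves (18).

By Lemma 5, $D_s^{\widetilde P}=Cn^{-1/2}k^{-1}F+o_*$ for such an $F$. The second sum in (17) is therefore at most $C\delta_S(nS)^{-1/2}\sum_{k\le S}k^{-1}$ in absolute value. This proves the bound $C\delta_S^*$.

If $m\ge2p$, then $\beta\le\alpha^2$, so $\min(1,\delta_S)\le2\min(1,\sqrt S\alpha)$. The last assertion follows by treating $S\le n^{p-1}$ and $S>n^{p-1}$ separately. $\square$

## D Lower bounds

All arm means are zero here, so the policies below are functions of the observed rewards. Every law we construct has mean zero, variance one, a bounded $m$-th moment, and a density bounded below on $[-1,1]$. Hence [A] holds with a common $B$.

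### D.1 Noise laws with matching moments

Let $\mathcal P_i$ be the $i$-th Legendre polynomial, set to zero outside $[-1,1]$. Recall that $|\mathcal P_i|\le1$. Let $\sigma_0$ have density $\frac12+\frac14\mathcal P_3$ on $[-1,1]$, and put $\mu_0=\sigma_0*N(0,2/3)$. The third moment of $\mu_0$ is positive.

**Lemma 6.** *Let $N=4n$ and $Y=N^{-1/2}\sum_{j\le N}\epsilon_j$. For every $J\ge1$ there is a law $\mu_1$, with the same first $p$ moments as $\mu_0$, such that the laws of $J$ independent copies of $Y$ under $\mu_0$ and $\mu_1$ are at total variation distance at least $c\min(1,\delta_J)$.*

*Proof.* We take $\mu_1=\sigma_1*N(0,2/3)$. We give one choice of $\sigma_1$ for each term of $\delta_J$, and use the choice for the larger term.

*First term.* Let $\sigma_1=\sigma_0+\frac14\mathcal P_{p+1}(x)dx$. The cumulants agree up to order $p$ and differ at order $p+1$. Expanding $N\log\widehat\mu_i(N^{-1/2})$ shows that the two values of $Ee^{\mathrm iY}$ differ by at least $c\alpha$. So some event has probabilities that differ by at least $c\alpha$ under the two laws of $Y$.

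By [12, Theorem 1], any two laws $\mathsf P,\mathsf Q$ on a finite set satisfy

$$d_{\rm TV}(\mathsf P^{\otimes J},\mathsf Q^{\otimes J})\ge c\min\big(1,\sqrt J\,d_{\rm TV}(\mathsf P,\mathsf Q)\big).$$

Applying this to the indicator of that event gives the bound $c\min(1,\sqrt J\alpha)$.

*Second term.* Let $t=t_0(\log eJ)^{1/2}$ for a large constant $t_0$, and let $a=t\sqrt N$. Choose polynomials $b_0,\dots,b_p$ on $[-1,1]$ with $\int x^lb_i(x)\,dx=1\{l=i\}$ for $0\le l\le p$. Define

$$\sigma_1=\sigma_0+a^{-m}\Big(\mathrm{Dirac}_a-\sum_{i=0}^pa^ib_i(x)\,dx\Big).$$

The correction to the density is $O(a^{p-m})=O(1/a)$. Thus $\sigma_1$ is a probability measure for large $n$. It has the same first $p$ moments as $\sigma_0$, and its $m$-th absolute moment is at most 2.

Let $\theta_i$ be the probability of $\{Y>t/2\}$ under $\mu_i$. Put $\Gamma(y)=\Pr(y+\sqrt{2/3}\,G>t/2)$. Replacing the summands one at a time gives

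$$\theta_1-\theta_0=a^{-m}\sum_{j=1}^NE\Big[\Gamma(W_j+t)-\sum_{i=0}^pa^i\int\Gamma(W_j+x/\sqrt N)\,b_i(x)\,dx\Big].$$

Here $\sqrt NW_j$ is a sum of $N-1$ independent variables, each with law $\sigma_0$ or $\sigma_1$. Chebyshev's inequality gives $E\Gamma(W_j+t)\ge1-4/t^2$.

Since $b_i$ annihilates polynomials of degree below $i$, the $i$-th correction is at most $Ct^i\sup_{|y|\le1}|\Gamma^{(i)}(W_j+y)|$ in absolute value. This is always at most $Ct^p$. It is at most $Ct^pe^{-ct^2}$ when $W_j\le t/4$.

Given that no summand equals $a$, the summands are independent, lie in $[-1,1]$, and have nonpositive means. Hoeffding's inequality thus gives $\Pr(W_j>t/4)\le Na^{-m}+e^{-t^2/32}$. Also $t^pNa^{-m}\le1/N$. For large $t_0$ and $n$ we obtain

$$\theta_1-\theta_0\ge Na^{-m}/2.$$

Under $\mu_0$ the variable $Y$ is sub-Gaussian, so $\theta_0\le e^{-ct^2}\le1/(2J)$. The probabilities that all $J$ copies are at most $t/2$ therefore differ by

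$$(1-\theta_0)^J-(1-\theta_1)^J\ge\tfrac12\big(1-(1-Na^{-m}/2)^J\big)\ge c\min(1,JNa^{-m}).$$

Finally, $JNa^{-m}\ge cJ\beta(\log eJ)^{-m/2}$. $\square$

### D.2 Proof of Theorem 3

We use three designs, given by their arm counts:

$$A^+=(n,2n,4n),\qquad A^-=(2n,n,4n),\qquad A^\circ=(2n,4n,n).$$

For (a), use $A^+$ throughout and apply Lemma 6 to arm 3 with $J=S$.

For (b), take $x=0$. Under $A^+$, the batched OLS increment has cumulants

$$\kappa_i(\xi)=\kappa_i(\epsilon)\,n^{1-i/2}\,(2/3)^{i/2}\big(1+(-1)^i2^{1-i}\big).\tag{19}$$

Under $A^-$ its law is reflected. Under $A^\circ$, $n$ is replaced by $2n$. Let $\mathcal E$ be the supremum of the difference in (b) over admissible policies and pairs of laws. We bound $\mathcal E$ below by a multiple of each term of (10).

*The first term.* Compare standard normal noise with the law of density $\phi+\frac1{10}\mathcal P_{p+1}$. Under the former, $\Pr(T\le0)=1/2$ for every policy.

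Under the latter, $\kappa_3=\dots=\kappa_p=0$ and $\kappa_{p+1}\ne0$. Apply Lemma 1 with $m=p+2$, together with Lemma 2(iv) and (19). The distribution functions of $\xi$ under $A^\circ$ and $A^+$ differ by

$$c_1\alpha\,\phi^{(p)}(y)+O(n^{-p/2}),\qquad c_1\ne0.$$

On some fixed interval $\mathcal I\subset[-1,1]$, this difference has constant sign and absolute value at least $c\alpha$.

Consider two policies. One always uses $A^+$. The other differs only by using $A^\circ$ in the last batch when $-X_{S-1}\in\mathcal I$. Since $n^{-1/2}\log(eS)\to0$, the bound (16) for the first $S-1$ batches gives $\Pr(-X_{S-1}\in\mathcal I)\ge cS^{-1/2}$.

The two policies therefore give values of $\Pr(T\le0)$ that differ by at least $c\alpha S^{-1/2}$. One of these values is at least half that far from $1/2$. Hence $\mathcal E\ge c\alpha S^{-1/2}$.

*The second term.* Let $J=\lfloor S/2\rfloor$, take $\mu_0,\mu_1$ from Lemma 6, and use $A^+$ in the first $J$ batches. For $s>J$ and $k=S-s+1$, strategy $+$ uses $A^+$ if $v_k'''(X_{s-1})\ge0$ and $A^-$ otherwise. Strategy $-$ makes the opposite choice. Let $\pi_i^\pm$ be the resulting value of $\Pr(T\le0)$ under $\mu_i$.

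Under $\mu_0$ and design $A^\pm$, the third cumulant of $\xi$ is $\pm\kappa$, where $\kappa=c_0n^{-1/2}$ and $c_0>0$. The projection of $\psi_3$ along $\ell_s$ is $\phi\mp\kappa\phi'''/6$. Lemmas 2 and 5 with $p=3$ then give

$$D_s^P=\pm\frac\kappa6\,v_k'''(X_{s-1})+O\big(n^{-1}k^{-3/2}V_k(X_{s-1})\big)+o_*.$$

The first $J$ terms of (15) are the same for both strategies. Writing $E^\pm$ for their expectations and using Lemma 4,

$$\pi_0^+-\pi_0^-\ge\frac\kappa6\sum_{k\le S-J}(E^++E^-)\,|v_k'''(X_{S-k})|-Cn^{-1}S^{-1/2}.$$

We have $|v_k'''(y)|\ge ck^{-3/2}$ for $|y|\le\sqrt k/2$. Since $S-k\ge J\ge S/3$, (16) gives $\Pr(|X_{S-k}|\le\sqrt k/2)\ge c\sqrt{k/S}$ under both strategies. Summing over $k$,

$$\pi_0^+-\pi_0^-\ge c\,\frac{\log(eS)}{\sqrt{nS}}.\tag{20}$$

By Lemma 6, there is an event determined by arm 3 in the first $J$ batches whose probabilities $e_0,e_1$ under $\mu_0,\mu_1$ satisfy

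$$|e_0-e_1|\ge c\min(1,\delta_J)\ge c'\min(1,\delta_S).$$

This event is independent of $X_J$. Let the policy follow strategy $+$ if the event occurs and strategy $-$ otherwise. Under $\mu_i$ it gives $\Pr(T\le0)=e_i\pi_i^++(1-e_i)\pi_i^-$. The difference between the two laws is

$$(e_0-e_1)(\pi_0^+-\pi_0^-)+e_1(\pi_0^+-\pi_1^+)+(1-e_1)(\pi_0^--\pi_1^-).$$

This quantity and both differences $\pi_0^\pm-\pi_1^\pm$ are at most $\mathcal E$ in absolute value. By (20),

$$2\mathcal E\ge|e_0-e_1|\,(\pi_0^+-\pi_0^-)\ge c\min(1,\delta_S)\,\frac{\log(eS)}{\sqrt{nS}}.$$

Combining the two lower bounds gives $\mathcal E\ge c\delta_S^*$. $\square$
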